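\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\fail}{\textsc{fail}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}

\title{The Memory Cost of Exact Sensitivity Sampling on Sparse Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Braverman, Feldman, Lang, Rus and Statman build a streaming coreset for SVD from independent samples
that follow the sensitivity (leverage score) distribution exactly.
Their coreset is as sparse as the input, but their sampler stores the dense $d\times d$ matrix $A^\top A$.
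We ask how much memory such samples require when the rows are sparse.

We prove that a one-pass algorithm returning $k\le d$ exact independent samples needs
$kd-\binom{k}{2}$ bits of memory in the worst case.
This holds for rows with at most two non-zero entries, both signed powers of two,
and for any failure probability below $1$.
At $k=d$ the bound is one bit for each distinct entry of $A^\top A$.
It is tight up to polylogarithmic factors for every $k\le d$.
The cost comes from independence: $d$ dependent samples, each with the exact distribution,
can be drawn in $\tilde O(d)$ bits.
When the entries are restricted to $\{0,\pm1\}$ and the failure probability is at most $1/2$,
we prove a lower bound of $\Omega(d\sqrt{k})$ bits.
The main proof converts a sampler with few states into a non-zero multiple of $\det^k$
with few linearly independent derivatives, and shows that no such polynomial exists.
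\end{abstract}

\section{Introduction}

Let the rows $a_1,\ldots,a_n$ of a matrix $A\in\R^{n\times d}$ arrive in a stream.
The \textit{sensitivity} of row $i$ is $a_i^\top(A^\top A)^+a_i$.
Sampling $O(d\log d/\epsilon^2)$ rows independently, in proportion to their sensitivities,
gives an $\epsilon$-coreset for SVD after reweighting.
Braverman, Feldman, Lang, Rus and Statman~\cite{BFLRS20} carry out this sampling in one pass.
Their \textit{singleton sampler} may fail, but when it succeeds its output has exactly the
distribution that an offline algorithm would use.

One motivation for their work is that a subset of sparse rows is sparse.
The sampler, however, keeps $A^\top A$ in memory.
For the document-term matrix that they discuss, with $d=1.4\times10^6$, this matrix has about $10^{12}$ distinct entries.
If each row has $O(1)$ non-zeros and $\epsilon$ is constant, then the coreset takes $\tilde O(d)$ words
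while the sampler takes order $d^2$.
So we ask: \textit{can exact independent samples be drawn in memory comparable to the size of the samples?}

Under a hard memory limit they cannot.
Each of the first $d$ samples costs order $d$ bits.
Call an algorithm a \textit{$k$-sampler} if it succeeds with positive probability on every stream and,
conditioned on success, returns $k$ independent draws from the sensitivity distribution
(Definition~\ref{def:sampler}). Let
$$
\sigma(d,k)=
\begin{cases}
kd-\binom{k}{2} & \text{if } k\le d,\\[2pt]
\binom{d+1}{2}\log_2\left(1+\lfloor k/d\rfloor\right) & \text{if } k\ge d.
\end{cases}
$$

\begin{theorem}[Main Theorem]\label{thm:main}
For all $d,k\ge1$ there is $J=O(dk)$ such that the following holds.
Every $k$-sampler for streams of $d(d+1)J+1$ rows of the form $2^je_u$ or $2^j(e_u-e_v)$,
with $0\le j\le J+1$, uses at least $\sigma(d,k)$ bits of memory.
\end{theorem}

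These rows are the weighted edges of a graph on $d+1$ vertices, and each is described by $O(\log (2dk))$ bits.
The sensitivity of an edge is its weight times its effective resistance.
For the sample size $k\ge d/\epsilon^2$ of a coreset, the bound is $\Omega(d^2\log(2/\epsilon))$ bits.

For $k\le d$, Theorem~\ref{thm:main} is nearly tight.
A \textit{volume sample} is a set $I$ of $\mathrm{rank}(A)$ rows chosen with probability
proportional to the squared volume that they span.

\begin{theorem}\label{thm:upper}
Let the rows come from a known set of at most $2^b$ non-zero vectors, and let $n\ge2$ and $\delta\in(0,1)$.
There is a $k$-sampler with failure probability at most $\delta$ that uses
$$O\Big(\big(kd\,(b+\log(nk/\delta))+d\log^3n\big)\,(b+\log n)\Big)\text{ bits.}$$
The memory stated for $k=1$ also suffices to return, conditioned on success, an exact volume sample.
\end{theorem}

On the streams of Theorem~\ref{thm:main}, with $k\le d$ and constant $\delta$, this is $O(kd\log^2d+d\log^4d)$ bits.
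The memory cost of $k$ samples is therefore $\tilde\Theta(kd)$.
If a volume sample is listed in random order, each of its members has exactly the sensitivity distribution.
Hence $d$ exact samples cost $\tilde O(d)$ bits when they may be dependent,
and at least $\binom{d+1}{2}$ bits when they must be independent.

Theorem~\ref{thm:main} uses rows of very different magnitudes.
A superlinear bound holds without them.

\begin{theorem}\label{thm:small}
Let $k\le d^2$. For some $n=O(d^3)$, consider streams of $n$ rows in $\{0,\pm1\}^d$,
each with at most two non-zero entries.
Every $k$-sampler for these streams with failure probability at most $1/2$ uses $\Omega(d\sqrt k)$ bits.
\end{theorem}

Throughout, memory means the worst-case number of bits carried from one row to the next,
including any stored random bits.
The lower bounds do not address algorithms whose memory is bounded only in expectation or with high probability.
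Theorem~\ref{thm:upper} concerns this memory only, and we claim no bound on its running time.
For entries in $\{0,\pm1\}$, the gap between $d\sqrt k$ and $dk$ remains open.

\section{Prior Work}

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Work & Output & Memory on Sparse Rows\\
\hline
\cite{KL13,KPPS17} & coreset, from approximate sensitivities & $\tilde O(d/\epsilon^2)$ rows\\
\cite{BFLRS20} & $k$ exact independent samples & $A^\top A$ and $O(k)$ rows\\
Theorem~\ref{thm:main} & $k\le d$ exact independent samples & at least $kd-\binom k2$ bits\\
Theorem~\ref{thm:upper} & $k$ exact independent samples & $\tilde O(kd)$ bits\\
Theorem~\ref{thm:upper} & $d$ exact dependent samples & $\tilde O(d)$ bits\\
\hline
\end{tabular}
\end{center}

A coreset does not require exact probabilities.
Resparsification~\cite{KL13,KPPS17} and online row sampling~\cite{CMP16,GKGZZ26}
estimate sensitivities from the rows they have kept, and so avoid $A^\top A$.
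Their output is not an exact sample from the sensitivity distribution.
The space bound of~\cite{BFLRS20} is stated with high probability,
but once $A^\top A$ is stored a hard limit of $k$ rows costs nothing (Fact~\ref{fact:reservoir}).

Jayaram, Woodruff and Zhou~\cite{JWZ22} call a sampler \textit{truly perfect}
if it is exact conditioned on not failing.
They prove a lower bound for streams with deletions,
and give small-space samplers for several distributions on streams without deletions.
Our streams have no deletions.
Quadratic lower bounds are familiar for dense rows, where the row space alone can encode
$\Omega(d^2)$ bits (see for example~\cite{GLPW16}).
That argument is unavailable for graphs, whose row space is described by $O(d\log d)$ bits.
We know of no earlier lower bound for our problem on sparse rows that exceeds $\tilde O(d+k)$.
A related phenomenon is known in quantum information, where exact classical simulation of measurements
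can need far more communication in the worst case than on average~\cite{MBCC01}.

Derezi\'nski, Warmuth and Hsu~\cite{DWH22} obtain an exact volume sample
from an intermediate sample of quadratic size.
Anari, Liu and Vuong~\cite{ALV22} use intermediate samples of near-linear size and allow a small total variation error.
Theorem~\ref{thm:upper} needs exactness and near-linear size together.

\section{Our Techniques}

Split the stream into a prefix with Gram matrix $G$ and a suffix with Gram matrix $X$.
If the algorithm has $D$ states, the probability of any output,
viewed as a matrix indexed by $G$ and $X$, has rank at most $D$.
Sensitivities are rational functions with denominator $\det(G+X)$, so one expects this rank to be large.
The obstacle is the success probability $\rho(G,X)$.
It multiplies every output probability, the algorithm is free to choose it, and it can cancel the denominator.

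We show that this cancellation is expensive.
First we replace $\rho$, which is an arbitrary positive function on a finite set, by a polynomial in $G$.
This gives a space of polynomials of dimension at most $D$
that contains a non-zero multiple of $\det(G+X)^k$ for every suffix $X$.
At a generic point, the lowest-order Taylor terms of a space of polynomials
span a space that is closed under differentiation.
This is a classical property of fundamental forms~\cite{GH79}, and we need a version with degree bounds.
It yields a single multiple of $\det^k$ whose derivatives span at most $D$ dimensions.

The dimension of the span of derivatives is the complexity measure of Nisan and Wigderson~\cite{NW97}.
Andrews and Forbes~\cite{AF22} bounded it for all polynomials in a determinantal ideal
by degenerating them to products of minors.
We use the same kind of degeneration, but apply it to a polynomial and an annihilating differential operator
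at the same time. This gives an exponent that grows with the multiplicity $k$.

Section~\ref{section:multiples} proves the statement about $\det^k$,
and Section~\ref{section:lower} deduces Theorem~\ref{thm:main}.
Section~\ref{section:small} handles $\rho$ in a different way, by producing a matrix so close to diagonal
that bounded factors cannot make its rank small (compare~\cite{Alon09}).
Section~\ref{section:algorithm} proves the upper bound.

\section{Preliminaries}

\textbf{Notation:}
All rows are non-zero.
Let $\Psi_t=\sum_{i\le t}a_ia_i^\top$ and let $r_t$ be its rank.
For $a$ in the range of $\Psi_t$, put
$$s_t(a)=a^\top\Psi_t^+a=\max_x\,(2a^\top x-x^\top\Psi_tx).$$
The second expression shows that $s_t(a)$ does not increase with $t$.
We have $\sum_{i\le t}s_t(a_i)=r_t$, and the \textit{sensitivity distribution} is $p_t(i)=s_t(a_i)/r_t$.
We write $\Sym_d$ for the space of symmetric $d\times d$ matrices.
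We use the standard fact that the determinant is an irreducible polynomial on $\Sym_d$, over $\R$ and over $\C$.

\begin{definition}[Sampler]\label{def:sampler}
A streaming algorithm with $S$ bits of memory has at most $2^S$ states.
On each row it moves to a random state, whose distribution may depend arbitrarily on
the current state, the row, and the position of the row.
After row $n$ it produces a random output whose distribution depends only on its state.
It is a $k$-sampler if for every allowed stream there is a number $\rho>0$ such that
it outputs the rows in positions $(i_1,\ldots,i_k)$ with probability $\rho\prod_{j}p_n(i_j)$,
and outputs \fail{} with probability $1-\rho$.
\end{definition}

Our lower bounds only examine output rows that occur once in the stream,
so they hold whether the sampler reports rows or positions.

The next fact is the update rule of Kelner and Levin~\cite{KL13}, run with exact sensitivities.
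We include it for comparison only.

\begin{fact}\label{fact:reservoir}
Storing $\Psi_t$ exactly, together with $k$ rows, suffices for a $k$-sampler that never fails.
\end{fact}
\begin{proof}
Use $k$ independent slots.
At time $t$, a slot holding row $i$ keeps it with probability $p_t(i)/p_{t-1}(i)\le1$ and otherwise takes row $t$.
By induction it holds each $i<t$ with probability $p_t(i)$, and the remaining probability is $p_t(t)$.
\end{proof}

\begin{fact}\label{fact:rank}
Cut the stream of an algorithm with $D$ states at a fixed position.
The probability of any event concerning the output is $\langle\alpha,\beta\rangle$,
where $\alpha\in\R^D$ depends only on the prefix and $\beta\in\R^D$ depends only on the suffix and the event.
\end{fact}
\begin{proof}
Let $\alpha$ be the distribution of the state at the cut,
and let $\beta$ list the probability of the event from each state.
\end{proof}

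\section{Multiples of the Determinant}
\label{section:multiples}

In this section all polynomials are functions of a matrix $Y\in\Sym_d$.
For a polynomial $p$, let $p(\partial)$ be the constant-coefficient differential operator with
$p(\partial)e^{\tr(YZ)}=p(Z)e^{\tr(YZ)}$ for all $Z\in\Sym_d$.
In coordinates that are orthonormal for $\tr(YZ)$,
this replaces each variable by the corresponding partial derivative.
In particular,
\begin{equation}\label{eq:positive}
h(\partial)h>0\quad\text{for every non-zero real homogeneous polynomial } h.
\end{equation}

\begin{theorem}\label{thm:multiples}
Let $h$ be a non-zero homogeneous polynomial divisible by $\det(Y)^k$.
The derivatives of $h$ of all orders, including $h$ itself, span a space of dimension at least $2^{\sigma(d,k)}$.
\end{theorem}

Let $\mathcal M_k$ be the span of all products of $k$ minors of $Y$.
The minors need not be principal, and the empty minor equals $1$.
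We will show that $\mathcal M_k$ is large and that none of its non-zero members annihilates $h$.

\begin{lemma}\label{lem:count}
$\dim\mathcal M_k\ge2^{\sigma(d,k)}$.
\end{lemma}
\begin{proof}
Order monomials lexicographically, with $Y_{11}>Y_{12}>\cdots>Y_{1d}>Y_{22}>\cdots>Y_{dd}$.
For $0\le s<d$ and $T\subseteq[d-s]$, consider the minor with rows $T$ and columns $T+s$.
If $i=\min T$, its largest variable is $Y_{i,i+s}$, which occurs only in the top-left position.
By induction its leading monomial is $\prod_{i\in T}Y_{i,i+s}$.

If $k\le d$, multiply one such minor for each $s=0,\ldots,k-1$.
Every multilinear monomial in the $kd-\binom k2$ variables on these $k$ diagonals arises as a leading monomial.
If $k\ge d$, multiply $\lfloor k/d\rfloor$ such minors for each $s=0,\ldots,d-1$.
Then every monomial with all exponents at most $\lfloor k/d\rfloor$ arises.
Polynomials with distinct leading monomials are linearly independent.
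\end{proof}

For the rest of the section we work over $\C$.
Let $\mathcal B$ be the group of invertible lower triangular matrices.
An element $g\in\mathcal B$ acts on a pair $(p,h)$ by
$$p_g(Z)=p(g^{-\top}Zg^{-1}),\qquad h^g(Y)=h(gYg^\top).$$
The chain rule gives
\begin{equation}\label{eq:equivariant}
p_g(\partial)\,h^g=(p(\partial)h)^g.
\end{equation}
Let $\Delta_j$ and $\Gamma_j$ be the top-left and bottom-right $j\times j$ minors, with $\Delta_0=1$.
For integers $\lambda_1\ge\cdots\ge\lambda_d\ge\lambda_{d+1}=0$ define
$$h_\lambda=\prod_{j=1}^d(\Delta_j/\Delta_{j-1})^{\lambda_j}=\prod_{j=1}^d\Delta_j^{\lambda_j-\lambda_{j+1}}.$$
Then $h_\lambda^g=\big(\prod_jg_{jj}^{2\lambda_j}\big)h_\lambda$.
The next two lemmas are classical; the second is a form of Cayley's identity (see~\cite[Chapter VII]{FK94}).
We give short proofs.

\begin{lemma}\label{lem:eigen}
If $h\ne0$ and $h^g$ is a scalar multiple of $h$ for all $g\in\mathcal B$,
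then $h$ is a scalar multiple of some $h_\lambda$.
If $p\neq0$ and $p_g$ is a scalar multiple of $p$ for all $g\in\mathcal B$,
then $p$ is a scalar multiple of a product of minors $\Gamma_j$.
\end{lemma}
\begin{proof}
The scalar is an algebraic character of $\mathcal B$, so it equals $1$ on matrices with unit diagonal.
A generic $Y$ factors as $gTg^\top$, where $g\in\mathcal B$ has unit diagonal
and $T$ is diagonal with $T_{jj}=\Delta_j/\Delta_{j-1}$.
Thus $h(Y)=h(T)$.
The restriction of $h$ to diagonal matrices changes by a scalar when the variables are rescaled,
so it is a monomial $c\prod_jT_{jj}^{\lambda_j}$.
Hence $h=c\prod_j\Delta_j^{\lambda_j-\lambda_{j+1}}$.
The $\Delta_j$ are distinct irreducible polynomials, so all exponents are non-negative.
The statement about $p$ follows by reversing the order of the coordinates,
since $g^{-\top}$ ranges over the invertible upper triangular matrices.
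\end{proof}

\begin{lemma}\label{lem:cayley}
Let $\lambda_d\ge1$ and $1\le j\le d$.
Obtain $\lambda'$ from $\lambda$ by subtracting $1$ from $\lambda_{d-j+1},\ldots,\lambda_d$.
Then $\Gamma_j(\partial)h_\lambda=c\,h_{\lambda'}$ for some $c\ne0$.
\end{lemma}
\begin{proof}
First let $j=d$, so that $\Gamma_j=\det$.
By~\eqref{eq:equivariant}, each $g\in\mathcal B$ multiplies $\det(\partial)h_\lambda$ by $\prod_ig_{ii}^{2\lambda_i-2}$.
By Lemma~\ref{lem:eigen}, this polynomial is a scalar multiple of $h_{\lambda'}$.
It is non-zero because $h_{\lambda'}(\partial)\det(\partial)h_\lambda=h_\lambda(\partial)h_\lambda>0$ by~\eqref{eq:positive}.

For $j<d$, write $Y=\left(\begin{smallmatrix}P&Q\\Q^\top&R\end{smallmatrix}\right)$ with $R\in\Sym_j$.
For generic $Y$,
$$h_\lambda(Y)=h_{(\lambda_1,\ldots,\lambda_{d-j})}(P)\cdot h_{(\lambda_{d-j+1},\ldots,\lambda_d)}(R-Q^\top P^{-1}Q).$$
The operator $\Gamma_j(\partial)$ is $\det(\partial)$ in the variable $R$, and it commutes with translations of $R$.
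So the claim follows from the first case in dimension $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multiples}]
By Lemma~\ref{lem:count}, it suffices to show that $p\mapsto p(\partial)h$ is injective on $\mathcal M_k$.
Suppose not.
Since $h$ is homogeneous and $\mathcal M_k$ is spanned by homogeneous polynomials,
the kernel contains a non-zero homogeneous polynomial, say of degree $m$.

Consider all pairs of non-zero polynomials $(p',h')$, each taken up to scaling, such that:
\begin{itemize}
\item $p'\in\mathcal M_k$ is homogeneous of degree $m$;
\item $h'$ is homogeneous of degree $\deg h$ and divisible by $\det^k$;
\item $p'(\partial)h'=0$.
\end{itemize}
These pairs form a non-empty Zariski-closed subset of a product of two projective spaces.
The group $\mathcal B$ preserves the first condition by the Cauchy--Binet formula,
the second by multiplicativity of the determinant, and the third by~\eqref{eq:equivariant}.
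Borel's fixed point theorem~\cite[Theorem 10.4]{Borel91} states that a connected solvable linear algebraic group
acting on a non-empty complete variety has a fixed point.
Let $(p',h')$ be a fixed pair.

By Lemma~\ref{lem:eigen} we may take $h'=h_\lambda$ and $p'=\Gamma_{j_1}\cdots\Gamma_{j_\ell}$ with all $j_i\ge1$.
Since $\det^k$ divides $h'$, we have $\lambda_d\ge k$.
Each $\Gamma_{j_i}$ has degree $1$ in $Y_{dd}$, and every member of $\mathcal M_k$ has degree at most $k$ in $Y_{dd}$.
So $\ell\le k\le\lambda_d$.
We can therefore apply Lemma~\ref{lem:cayley} $\ell$ times, and we find that $p'(\partial)h'\ne0$.
This is a contradiction.
\end{proof}

\section{Streaming Lower Bound}
\label{section:lower}

We begin with the hard streams. Fix an integer $J\ge1$.
Let $\mathcal E$ consist of the vectors $e_u$ and $e_u-e_v$ for $u<v$.
The $\binom{d+1}2$ matrices $\xi\xi^\top$ with $\xi\in\mathcal E$ form a basis of $\Sym_d$.

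A \textit{block} lists, for each $\xi\in\mathcal E$ and each $j\in[J]$ in a fixed order,
one of the two rows $2^j\xi$ and $2^{j+1}\xi$.
Blocks correspond bijectively to their Gram matrices, which form the set
$$\mathcal G=\Big\{\sum_{\xi\in\mathcal E}w_\xi\,\xi\xi^\top: w_\xi\in\Lambda\Big\},\qquad
\Lambda=\Big\{\sum_{j=1}^Jc_j4^j: c_j\in\{1,4\}\Big\},\qquad|\Lambda|=2^J.$$
The prefix of a hard stream is a block.
The suffix is another block followed by the row $e_1$, so its Gram matrix lies in $\mathcal X=\mathcal G+e_1e_1^\top$.
The stream has $d(d+1)J+1$ rows and rank $d$.
If $G$ and $X$ are the two Gram matrices, then
\begin{equation}\label{eq:last}
p_n(n)=\frac{\cof(G+X)}{d\,\det(G+X)},
\end{equation}
where $\cof$ is the cofactor of the $(1,1)$ entry.
Both $\mathcal G$ and $\mathcal X$ are product sets of side $2^J$, which gives the following.

\begin{fact}\label{fact:grid}
A non-zero polynomial on $\Sym_d$ of degree less than $2^J$ is non-zero at some point of $\mathcal G$,
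at some point of $\mathcal X$, and at some point of $-\mathcal X$.
\end{fact}

We use the next lemma twice.
For a matrix $M(G)$ whose entries are real polynomials in $G$,
call a point \textit{regular} if the rank of $M$ attains its maximum there.

\begin{lemma}\label{lem:extend}
Let $M(G)$ have at most $D$ columns and entries of degree at most $m$.
\begin{enumerate}
\item Some non-zero polynomial of degree at most $Dm$ vanishes at every point that is not regular.
\item If $G_0$ is regular and $M(G_0)v_0=0$, then there is a vector $v(G)$ of polynomials of degree at most $Dm$
such that $v(G_0)=v_0$ and $M(G)v(G)=0$ for all $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r\le D$ be the maximum rank. The case $r=0$ is trivial.
For the first part, take any $r\times r$ minor that is not identically zero.
For the second, choose an $r\times r$ submatrix $M_{RC}$ whose determinant $\mu(G)$ is non-zero at $G_0$.
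Let $F$ be the set of columns outside $C$, and define
$$v_F(G)=\frac{\mu(G)}{\mu(G_0)}(v_0)_F,\qquad
v_C(G)=-\frac{1}{\mu(G_0)}\,\mathrm{adj}(M_{RC}(G))\,M_{RF}(G)\,(v_0)_F.$$
The rows in $R$ annihilate $v(G)$.
They span the row space of $M(G)$ whenever $\mu(G)\ne0$, so $M(G)v(G)=0$ on a dense set and hence everywhere.
A vector in the kernel of $M(G_0)$ is determined by its coordinates in $F$, so $v(G_0)=v_0$.
\end{proof}

The first application removes the algorithm from the problem.

\begin{lemma}\label{lem:polynomial}
Suppose that a $k$-sampler for the hard streams has $D$ states, and that $Ddk<2^J$.
Then there is a space $V$ of polynomials in $G$, of dimension at most $D$ and degree at most $Ddk$,
that contains a non-zero multiple of $\det(G+X)^k$ for every $X\in\mathcal X$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:rank}, write the success probability as $\langle\alpha(G),\beta_0(X)\rangle$.
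Similarly, write the probability that all $k$ outputs are the last row as $\langle\alpha(G),\beta_1(X)\rangle$.
For arbitrary $G\in\Sym_d$, let $M(G)$ be the matrix that has, for each $X\in\mathcal X$, the row
$$d^k\det(G+X)^k\,\beta_1(X)^\top-\cof(G+X)^k\,\beta_0(X)^\top.$$
Its entries are polynomials in $G$ of degree at most $dk$.
By Definition~\ref{def:sampler} and~\eqref{eq:last}, $M(G)\alpha(G)=0$ for every $G\in\mathcal G$.

By Lemma~\ref{lem:extend} and Fact~\ref{fact:grid}, some $G_0\in\mathcal G$ is regular.
Extend $v_0=\alpha(G_0)$ to a polynomial vector $v(G)$, and let $V$ be the span of its $D$ coordinates.
Fix $X\in\mathcal X$ and put $f_X(G)=\langle v(G),\beta_0(X)\rangle\in V$.
This polynomial is non-zero because $f_X(G_0)$ is a success probability.
It satisfies the polynomial identity
$$\cof(G+X)^kf_X(G)=d^k\det(G+X)^k\,\langle v(G),\beta_1(X)\rangle.$$
The determinant is irreducible and has larger degree than the cofactor, so $\det(G+X)^k$ divides $f_X$.
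\end{proof}

The second application replaces the many translates of $\det^k$ by the derivatives of one polynomial.

\begin{lemma}\label{lem:taylor}
Let $V$ be as in Lemma~\ref{lem:polynomial}, and suppose that $D^3d^2k^2<2^J$.
Then some non-zero homogeneous multiple of $\det^k$ has derivatives that span at most $D$ dimensions.
\end{lemma}
\begin{proof}
Let $K=Ddk$. For $m\in[K]$ and $Q\in\Sym_d$, let $M_m(Q)$ be the matrix, in a fixed basis of $V$, of the map
$$f\mapsto\big((\partial^\gamma f)(Q)\big)_{|\gamma|<m}.$$
Its entries have degree at most $K$ in $Q$.
By Lemma~\ref{lem:extend}, a non-zero polynomial of degree at most $K\cdot DK<2^J$
vanishes at every point that fails to be regular for one of these $K$ matrices.
By Fact~\ref{fact:grid}, there is $X\in\mathcal X$ such that $Q_0=-X$ is regular for all of them.

For $0\le m\le K$, consider those $f\in V$ for which $f(Q_0+Y)$ has no terms of degree below $m$.
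Let $V_m$ be the space of their degree-$m$ parts.
The $V_m$ are the successive quotients of a filtration of $V$, so $\sum_m\dim V_m=\dim V\le D$.

We claim that every directional derivative $\partial_Z$ maps $V_m$ into $V_{m-1}$ for $m\geq1$.
Let $h\in V_m$ be the degree-$m$ part of such an $f$.
Then $f$ lies in the kernel of $M_m(Q_0)$.
Lemma~\ref{lem:extend} gives a family $f_Q\in V$, polynomial in $Q$, with $f_{Q_0}=f$ and
$$(\partial^\gamma f_Q)(Q)=0\qquad\text{for all $Q$ and all }|\gamma|<m.$$
Put $Q=Q_0+tZ$ and differentiate at $t=0$. With $\dot f=\frac{d}{dt}f_{Q_0+tZ}\big|_{t=0}\in V$ we get
$$(\partial^\gamma\dot f)(Q_0)+(\partial^\gamma\partial_Zf)(Q_0)=0\qquad\text{for all }|\gamma|<m.$$
So the Taylor expansions of $-\dot f$ and $\partial_Zf$ at $Q_0$ agree through degree $m-1$.
The latter has no terms of degree below $m-1$, and its degree-$(m-1)$ part is $\partial_Zh$.
This proves the claim.

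Finally, $V$ contains a polynomial $f$ with $f(Q_0+Y)=\det(Y)^kq(Y)$ and $q\ne0$.
Its lowest-degree part is a non-zero homogeneous multiple of $\det^k$ and lies in some $V_m$.
By the claim, all of its derivatives lie in $\bigoplus_mV_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\sigma=\sigma(d,k)$ and take $J=\lceil3\sigma+2\log_2(dk)\rceil=O(dk)$.
Suppose that a $k$-sampler has $D<2^\sigma$ states.
Then $D^3d^2k^2<2^J$, so Lemmas~\ref{lem:polynomial} and~\ref{lem:taylor} apply.
The resulting polynomial contradicts Theorem~\ref{thm:multiples}.
\end{proof}

The same streams show that failure cannot be removed from Theorem~\ref{thm:upper}.
Without it, even one sample needs memory that grows linearly with the length of the stream.

\begin{lemma}
For every $J$, a $1$-sampler that never fails on the hard streams uses at least $J-\log_2(2d)$ bits.
\end{lemma}
\begin{proof}
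Otherwise its number of states satisfies $d(D+1)\le2^J$.
Choose distinct $G_0,\ldots,G_D\in\mathcal G$ and a non-trivial relation $\sum_ic_i\alpha(G_i)=0$.
By~\eqref{eq:last}, $\sum_ic_i\cof(G_i+X)/\det(G_i+X)=0$ on $\mathcal X$.
After clearing denominators the degree is less than $2^J$, so this is an identity in $X$.
The polynomials $\det(G_i+X)$ are irreducible.
No two are proportional, since $-G_i$ is the only point where the $i$-th vanishes to order $d$.
Reducing the identity modulo $\det(G_i+X)$ gives $c_i=0$ for each $i$, a contradiction.
\end{proof}

\section{Small Entries}
\label{section:small}

We now prove Theorem~\ref{thm:small}, for which we may assume that $d$ exceeds any fixed constant.
Fix an integer $w\ge1$ with $w^2\le k$ and $4w\le d$, and let $\ell=\lfloor(d-w)/(3w)\rfloor\ge d/(8w)$.
Choose disjoint sets of coordinates $V_0,\ldots,V_\ell$ of size $w$ and $U_1,\ldots,U_\ell$ of size $2w$.

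There is an absolute constant $C_0\ge1$ such that at least half of the matrices in $\{\pm1\}^{w\times w}$
have operator norm at most $\kappa=\lceil C_0\sqrt w\rceil$~\cite[Theorem 4.4.5]{Ver18}.
Let $\mathcal R$ be the set of these matrices.
For $R,R'\in\mathcal R^\ell$, define the $w\times2w$ matrices $H_j=[\kappa I,\;R_j]$ and $H_j'=[\kappa I,\;R'_j]$.

To \textit{place} an integer $x$ at position $(u,v)$ of the Gram matrix,
we stream $|x|$ copies of $e_u+\mathrm{sign}(x)e_v$.
The stream for $(R,R')$ is as follows.
\begin{itemize}
\item The prefix places $H_j$ in the block $(V_{j-1},U_j)$ for each $j\in[\ell]$.
\item The suffix places $H_j'$ in the block $(V_j,U_j)$ for each $j\in[\ell]$.
It then lists the \textit{probe rows} $e_u+e_v$ and $e_u-e_v$ for all $u\in V_0$ and $v\in V_\ell$.
Finally it lists rows $e_u$ until every diagonal entry of the Gram matrix equals $c=C_1d^2$,
where $C_1$ is a large integer constant.
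\end{itemize}
The length of the prefix and its contribution to the diagonal do not depend on $R$, so the suffix depends only on $R'$.
All these streams have the same length, which is at most $cd=O(d^3)$.
Together, the probe rows contribute only to the diagonal.

The Gram matrix is $\Psi=cI+W$, where $\tr W=0$ and $\|W\|_F^2=4\ell(w\kappa^2+w^2)=O(d^2)$.
Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, a large enough $C_1$ ensures that
\begin{equation}\label{eq:denominator}
1\le(c^d/\det\Psi)^w\le2.
\end{equation}
Let $K$ be the $(V_0,V_\ell)$ block of $\Psi^{-1}$.

\begin{lemma}\label{lem:corner}
There is $\gamma\ne0$, independent of $R$ and $R'$, such that
$$\det K=\gamma\,\frac{c^d}{\det\Psi}\prod_{j=1}^\ell\det(H_jH_j'^\top).$$
\end{lemma}
\begin{proof}
Let $V=V_0\cup\cdots\cup V_\ell$. The principal submatrix of $\Psi$ outside $V$ is $cI$.
So the Schur complement $T$ on $V$ is block tridiagonal,
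with blocks $T_{j-1,j}=-H_jH_j'^\top/c$ and determinant $c^{|V|-d}\det\Psi$.
The matrix $K$ is the corner block of $T^{-1}$.
By Jacobi's formula for the minors of an inverse, $\det K=\pm\det T'/\det T$,
where $T'$ has rows $V\setminus V_\ell$ and columns $V\setminus V_0$.
The matrix $T'$ is block triangular with diagonal blocks $T_{j-1,j}$.
\end{proof}

\begin{lemma}\label{lem:angles}
If $R_j$ and $R_j'$ differ in $m$ entries, then
$$\det(H_jH_j'^\top)^2\le e^{-m/\kappa^2}\det(H_jH_j^\top)\det(H_j'H_j'^\top).$$
\end{lemma}
\begin{proof}
Let $\phi_1,\ldots,\phi_w$ be the principal angles between the row spaces of $H_j$ and $H_j'$.
The ratio of the determinants is $\prod_i\cos^2\phi_i\le\exp(-\sum_i\sin^2\phi_i)$.
Put $Z=R_j/\kappa$ and $Z'=R_j'/\kappa$, both of operator norm at most $1$.
The rows of $(I+ZZ^\top)^{-1/2}[I,\;Z]$ are an orthonormal basis of the first row space.
The rows of $(I+Z'^\top Z')^{-1/2}[-Z'^\top,\;I]$ are an orthonormal basis of the complement of the second. Hence
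$$\sum_i\sin^2\phi_i=\big\|(I+ZZ^\top)^{-1/2}(Z-Z')(I+Z'^\top Z')^{-1/2}\big\|_F^2
\ge\tfrac14\|Z-Z'\|_F^2=m/\kappa^2.$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let the sampler have $D$ states and success probability $\rho(R,R')\in[1/2,1]$.
We have $4K_{uv}=s_n(e_u+e_v)-s_n(e_u-e_v)$.
So $(\det K)^w$ is a fixed homogeneous polynomial of degree $w^2\le k$ in the sensitivities of the probe rows.
Each of its monomials, multiplied by $\rho/d^{w^2}$, is the probability that
the sampler succeeds and its first $w^2$ outputs are prescribed probe rows.
By Fact~\ref{fact:rank}, the matrix with entries $\rho(R,R')(\det K)^w$ has rank at most $D$.

Divide row $R$ of this matrix by $\gamma^w\prod_j\det(H_jH_j^\top)^{w/2}$
and column $R'$ by $\prod_j\det(H_j'H_j'^\top)^{w/2}$. Call the result $B$.
By Lemma~\ref{lem:corner} and~\eqref{eq:denominator}, the diagonal entries of $B$ are at least $1/2$.
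Let $\eta=1/(4C_0^2)\le w/\kappa^2$.
By Lemma~\ref{lem:angles}, $B_{R,R'}^2\le4e^{-\eta m}$ when $R$ and $R'$ differ in $m$ entries in total.
With $N=|\mathcal R|^\ell$, we obtain
$$D\ge\mathrm{rank}\,B\ge\frac{(\tr B)^2}{\|B\|_F^2}\ge\frac{N^2/4}{4N(1+e^{-\eta})^{\ell w^2}}.$$
Put $\eta'=1-\log_2(1+e^{-\eta})>0$.
Since $|\mathcal R|\ge2^{w^2-1}$, this gives $\log_2D\ge\ell(\eta'w^2-1)-4$.

Take $w=\min(\lfloor\sqrt k\rfloor,\lfloor d/4\rfloor)=\Theta(\sqrt k)$.
If $\eta'w^2\ge2$, the bound is $\Omega(\ell w^2)=\Omega(d\sqrt k)$.
Otherwise $k=O(1)$ and we take $w=1$ instead.
Then $|\mathcal R|=2$, so $\log_2D\ge\eta'\ell-4=\Omega(d)$.
\end{proof}

\section{Streaming Algorithm}
\label{section:algorithm}

To prove Theorem~\ref{thm:upper} we draw one exact volume sample, and then run $k$ copies of the procedure.
For $d=1$, a volume sample can be drawn by giving each row an exponential clock $c_i$
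and returning the row that minimizes $c_i/a_i^2$~\cite{ES06}.
We first extend this race to higher rank.

Identify the row space of $A$ isometrically with $\R^r$, and write $\Psi=\Psi_n$.
Call $I\subseteq[n]$ a \textit{basis} if $|I|=r$ and the submatrix $A_I$ is invertible.
A volume sample equals $I$ with probability $\det(A_I)^2/\det\Psi$.
For $z\in\C^r$, let $u_i(z)=|a_i^\top z|^2$.
Given clocks $c\in(0,\infty)^n$ and a basis $I$, let $z_I$ be the solution of
$$a_i^\top z_I=\sqrt{c_i}\,\omega_i\qquad(i\in I),$$
where the $\omega_i$ are independent and uniform on the unit circle.
For a measurable set $\Omega\subseteq\C^r$, define
$$q_I(c,\Omega)=\Pr_\omega\big[z_I\in\Omega\text{ and }u_j(z_I)<c_j\text{ for all }j\notin I\big].$$
The next identity is a relative of the volume invariance of planar branched polymers~\cite{BI03,KW09},
in which the inequalities point the other way.

\begin{lemma}\label{lem:race}
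For almost every $c$, $\sum_Iq_I(c,\C^r)=1$.
\end{lemma}
\begin{proof}
Let the $c_j$ be independent exponential variables with arbitrary rates $\nu_j>0$.
Then $\sqrt{c_i}\,\omega_i$ has density $\pi^{-1}\nu_ie^{-\nu_i|y|^2}$ on $\C$.
The map $z\mapsto A_Iz$ has real Jacobian $\det(A_I)^2$, and $\Pr[c_j>u]=e^{-\nu_ju}$. Therefore
$$\E\,q_I(c,\C^r)=\det(A_I)^2\prod_{i\in I}\nu_i\int_{\C^r}\pi^{-r}e^{-\sum_j\nu_ju_j(z)}\,dz
=\frac{\det(A_I)^2\prod_{i\in I}\nu_i}{\det\big(\sum_j\nu_ja_ja_j^\top\big)}.$$
These values sum to $1$ by the Cauchy--Binet formula.
So the bounded function $\sum_Iq_I(c,\C^r)-1$ has zero Laplace transform, and it vanishes almost everywhere.
\end{proof}

The algorithm stores only rows with small clocks.
To decide what is small it needs rough sensitivities,
which we obtain by the standard merge-and-reduce method~\cite{BS80}.

\begin{lemma}\label{lem:rough}
A deterministic algorithm using $O(d\log^3n\,(b+\log n))$ bits can maintain a matrix $\tilde\Psi_t$
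with $\Psi_t\preceq\tilde\Psi_t\preceq2\Psi_t$.
\end{lemma}
\begin{proof}
By~\cite{BSS12}, any weighted set of rows in $\R^{d+1}$ with Gram matrix $B$ has a reweighted subset of
$O(d/\epsilon^2)$ rows with Gram matrix between $B$ and $(1+\epsilon)B$.
Append a coordinate equal to $1$ to each row.
Let $h=\lceil\log_2n\rceil$ and $\epsilon=1/(4h)$.
For each $j\le h$, keep at most one summary of a segment of $2^j$ rows.
When two summaries of the same level appear, replace their union by such a subset,
and round its weights up to multiples of $\epsilon$.
Rounding adds at most $\epsilon$ times the Gram matrix of the segment,
so the total distortion is at most $(1+2\epsilon)^h\le2$.
Because of the extra coordinate the weights sum to at most $2n$, so each takes $O(\log n)$ bits.
\end{proof}

Let $\tilde s_t(a)=2a^\top\tilde\Psi_t^+a$, so that $s_t(a)\le\tilde s_t(a)\le2s_t(a)$.
Let $L=\lceil2\ln(2^{b+1}n/\delta)\rceil$.
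For $i\le t$, let $\theta_t(i)$ be $L$ times the least integer power of two that is at least
$\max\big(1/n,\ \min_{i\le t'\le t}\tilde s_{t'}(a_i)\big)$.
These thresholds are deterministic and do not increase with $t$.
The value $\theta_t(i)$ can be computed from $\theta_{t-1}(i)$, $a_i$ and $\tilde\Psi_t$. Moreover,
\begin{equation}\label{eq:thresholds}
\theta_t(i)\ge Ls_t(a_i),\qquad\sum_{i\le t}\theta_t(i)\le L(4d+2)\le6Ld.
\end{equation}
At the end of the stream, define
$$\Omega=\big\{z\in\C^r:|a^\top z|^2\le L\tilde s_n(a)/2\text{ for every allowed row $a$ in the row space of }A\big\}.$$
Both the row space and $\Omega$ are determined by $\tilde\Psi_n$. By~\eqref{eq:thresholds},
\begin{equation}\label{eq:omega}
u_i(z)\le\theta_n(i)\qquad\text{for all }z\in\Omega\text{ and }i\in[n].
\end{equation}

Algorithm~\ref{alg:volume} keeps \textit{tokens}. Each records a row, its position and its current threshold.
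Aborting when there are too many tokens would by itself bias the output,
since the tokens of the winning rows also occupy memory.
The test on Line~\ref{line:test} removes this bias.

\begin{algorithm}[ht]
\caption{Input: $\delta\in(0,1)$, stream of $n$ rows}
\label{alg:volume}
\begin{algorithmic}[1]
\State $M\gets13Ld$
\For{each row $a_t$}
  \State update $\tilde\Psi_t$
  \State keep each token of each row $i<t$ independently with probability $\theta_t(i)/\theta_{t-1}(i)$
  \State create a Poisson number of tokens for row $t$, with mean $\theta_t(t)$
  \State $N_t\gets$ number of tokens
  \If{$N_t>M+d$} \Return \fail \label{line:abort}
  \EndIf
  \For{each $j\in[d]$ such that $N_t\ge M+j$ and $T_j$ is unset}
    \State $T_j\gets t$
  \EndFor
\EndFor
\State give each token of each row $i$ an independent uniform mark in $[0,\theta_n(i)]$
\State $\hat c_i\gets$ smallest mark of row $i$ \Comment{$\infty$ if the row has no token}
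\State choose a basis $I$ of rows with tokens with probability $q_I(\hat c,\Omega)$; if none is chosen, \Return \fail \label{line:choose}
\If{$|I\cap[T_j]|<j$ for some $T_j$ that is set} \Return \fail \label{line:test}
\EndIf
\State \Return $I$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exact}
Line~\ref{line:choose} is well defined almost surely.
For every stream there is $\rho\ge1-\delta$ such that Algorithm~\ref{alg:volume}
returns each basis $I$ with probability $\rho\det(A_I)^2/\det\Psi$.
\end{lemma}
\begin{proof}
Give each row $i$ an independent unit-rate Poisson process on $(0,\infty)$, and let $c_i$ be its first point.
Call a point of row $i$ \textit{live} at time $t\ge i$ if it is at most $\theta_t(i)$.
If we ignore Line~\ref{line:abort}, the token counts and final marks have the same joint distribution
as the live counts and final live points. We identify them.
Thus $\hat c_i=c_i$ if $c_i\le\theta_n(i)$, and $\hat c_i=\infty$ otherwise.

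If a basis $I$ contains a row without a token, then $q_I(c,\Omega)=0$ by~\eqref{eq:omega}.
For every other basis, \eqref{eq:omega} shows that the constraints of rows without tokens hold throughout $\Omega$,
so $q_I(\hat c,\Omega)=q_I(c,\Omega)$.
Hence Line~\ref{line:choose} picks each basis with probability $q_I(c,\Omega)$.
These probabilities sum to at most $1$ by Lemma~\ref{lem:race}.

A chosen basis $I$ survives Lines~\ref{line:abort} and~\ref{line:test} if and only if $N_t-|I\cap[t]|\le M$ for all $t$.
The first point of each row of $I$ is live from its arrival to the end.
So the condition says that, after these $r$ points are deleted, at most $M$ points are live at any time.

The vector $z_I$ has density $\pi^{-r}\det(A_I)^2e^{-\sum_{i\in I}u_i(z)}$. Condition on $z_I=z$.
For $i\in I$, the remaining points of row $i$ form a Poisson process on $(u_i(z),\infty)$.
For $j\notin I$, the event $c_j>u_j(z)$ has probability $e^{-u_j(z)}$,
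and given this event the points of row $j$ form a Poisson process on $(u_j(z),\infty)$.
The remaining points therefore have a distribution that does not depend on $I$.
Let $g(z)$ be the probability that at most $M$ of them are live at all times. Then
$$\Pr[\text{return }I]=\det(A_I)^2\int_\Omega\pi^{-r}e^{-z^*\Psi z}g(z)\,dz
=\frac{\det(A_I)^2}{\det\Psi}\;\E\big[g(\zeta)\mathbf 1_{\zeta\in\Omega}\big],$$
where $\zeta$ is a complex Gaussian vector with covariance $\Psi^{-1}$.
We take $\rho$ to be the last expectation.

For each allowed row $a$ in the row space, $|a^\top\zeta|^2$ is exponential with mean $s_n(a)\le\tilde s_n(a)$.
So $\Pr[\zeta\notin\Omega]\le2^be^{-L/2}\le\delta/2$.
By~\eqref{eq:thresholds}, the number of live points at a given time is Poisson with mean at most $6Ld$.
It exceeds $M$ with probability at most $e^{(e-1)6Ld-M}\le e^{-L}\le\delta/(2n)$.
Hence $g\ge1-\delta/2$ everywhere, and $\rho\ge1-\delta$.
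\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Between rows, Algorithm~\ref{alg:volume} holds $\tilde\Psi_t$, at most $M+d$ tokens of $O(b+\log n)$ bits each,
and the $d$ times $T_j$.
With Lemmas~\ref{lem:rough} and~\ref{lem:exact}, this proves the statement about volume samples.

By the Cauchy--Binet formula, a volume sample omits row $i$ with probability
$\det(\Psi-a_ia_i^\top)/\det\Psi=1-s_n(a_i)$.
So a uniformly random member of it has distribution $p_n$.
Run $k$ independent copies of Algorithm~\ref{alg:volume} with parameter $\delta/k$,
sharing the deterministic matrix $\tilde\Psi_t$.
If all of them succeed, return one uniformly random member from each.
The copies remain independent after conditioning on their success, so this is a $k$-sampler
with the stated memory and failure probability.
\end{proof}

\end{document}
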